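# Convergence of Recursive Least Squares Principal Component Extraction Without Stationarity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive least squares (RLS) rule of Bannour and Azimi-Sadjadi is analyzed on deterministic data, with no assumption of stationarity, independence or boundedness. Suppose that the input energy diverges, that each new sample carries a vanishing fraction of it, and that the ratio of the second sample eigenvalue to the first has upper limit below some $\rho<1$. It is shown that if the batch principal eigenvector converges, then the RLS weight converges to the same limit up to sign, provided that the initial weight is a unit vector not orthogonal to that limit and the initial gain is small enough. The sample covariance need not converge. If the batch error and the energy fraction decay as a power $\gamma<1-\rho$ of the energy, so does the RLS error. These results follow from a finite-time bound whose constants do not depend on the dimension. They extend to suitably initialized lower order neurons, for components with eigenvalue gaps and a nonvanishing share of the energy. Examples show that the exponent $1-\rho$ cannot be raised, that Oja's rule fails on some such inputs once its gain exceeds the RLS gain by a constant factor, and that random initialization cannot replace the small initial gain.**

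## I. Introduction

Principal components are usually computed in batch form, by accumulating the sample covariance matrix and diagonalizing it. This procedure needs no model for the data, but for $N$-dimensional inputs it stores $O(N^2)$ numbers. Neural learning rules store only $O(N)$ numbers per component. It is natural to ask whether such a rule succeeds on the inputs for which the batch procedure does.

Oja [2] introduced a Hebbian rule for the first component, and Sanger [3] extended it by deflation. Bannour and Azimi-Sadjadi [1] replaced the prescribed step size by an RLS gain. Their Theorems 3.1 and 3.2 state that, for a stationary input, the weights converge to the principal eigenvectors. The argument replaces time averages by the ensemble covariance and examines the resulting error surface. It gives no rate, and it assumes that the earlier neurons have converged exactly. For one neuron the rule coincides with the projection approximation method of Yang [4], whose convergence was studied in [5] through an averaged differential equation. Error bounds for a constrained variant under a fixed covariance model appear in [6].

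The sharpest later results concern Oja's rule. Nearly optimal rates are known for independent samples with a common covariance [7]–[9], and averaging removes the need to know the eigenvalue gap [10]. There are extensions to reversible Markov chains [11] and to data with a constant conditional covariance [12]. All of these fix the covariance matrix.

Less is known for other inputs. Bienstock *et al.* [13] allow the covariance of a spiked model to drift slowly. Garber [14] bounds the regret on deterministic sequences of matrices with common eigenvectors. Without commutativity the regret can be linear [15]. The closest work in spirit is that of Price and Xun [16], who treat $n$ arbitrary samples in arbitrary order. They require a ratio $\lambda_1/\lambda_2$ of order $\log n\log N$ and obtain a squared error of order $(\lambda_2/\lambda_1)\log N$. They also prove that at constant ratio, high accuracy on arbitrary data needs $\Omega(N^2)$ bits of memory. Some condition on the initial segments of the data is therefore unavoidable.

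In this paper that condition is the convergence of the batch eigenvector itself. Given any fixed relative gap, negligible individual samples and a small initial gain, the unmodified RLS rule is shown to follow the batch eigenvector to its limit. The rest of the sample covariance may rotate or oscillate forever, and the input power may grow or decay. To our knowledge, no such guarantee was known for this rule or for Oja's rule. It does not follow from the usual tuning of Oja's rule, which fails on some of these inputs. The improvement lies in the class of inputs covered; for independent data we do not improve the rates of [7]–[10].

Section II describes the algorithm and the conditions on the data. Section III states the convergence theorems, and Section IV gives three examples that mark their limits. Conclusions are drawn in Section V, and the proofs are in the appendices.

## II. RLS Learning and Batch Principal Components

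Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the positive semidefinite order. For a sequence $x_1,x_2,\dots$ in $\mathbb R^N$, let

$$G_n=\sum_{k\le n}x_kx_k^\top,\qquad T_n=1+\operatorname{tr}G_n .$$

The eigenvalues of $G_n$ are $\lambda_1(n)\ge\lambda_2(n)\ge\cdots$, with $\lambda_{N+1}(n)=0$. The corresponding orthonormal vectors $e_1(n),e_2(n),\dots$ are called the batch eigenvectors.

### A. The First Component

Let $S_k$ be the reciprocal of the gain parameter $P_1(k)$ of [1]. The rule is

$$h_k=w_{k-1}^\top x_k+\nu_k,\qquad S_k=S_{k-1}+h_k^2,\qquad w_k=w_{k-1}+\frac{h_k}{S_k}(x_k-h_kw_{k-1}),\tag{1}$$

with $S_0>0$. In [1], and below unless stated otherwise, $\nu_k=0$. The disturbance $\nu_k$ will be needed for the lower order neurons. The vector $v_k=S_kw_k$ satisfies

$$v_k=v_{k-1}+h_kx_k .\tag{2}$$

Thus, when $\nu_k=0$, the direction of $w_k$ follows Oja's rule with the data dependent gain $1/S_{k-1}$.

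Fix a unit vector $e$ and write $x_k=\alpha_ke+\xi_k$ with $\xi_k\perp e$. Define

$$t_k=S_0+\sum_{j\le k}\alpha_j^2,\qquad b_k=\sum_{j\le k}\alpha_j\xi_j,\qquad H_k=\sum_{j\le k}\xi_j\xi_j^\top .$$

Since $G_ke=(t_k-t_0)e+b_k$, the vector $b_k$ is the residual of $e$ as a batch eigenvector. Its norm is at most $\lambda_1(k)$ times the sine of the angle between $e$ and $e_1(k)$. The data enter our bound through

$$E_k=\max_{j\le k}\big(|b_j|+|x_j|^2\big)+\Big(\sum_{j\le k}\Big[\frac{(x_j^\top b_{j-1})^2}{t_j}+t_j\nu_j^2\Big]\Big)^{1/2},\qquad \epsilon_k=\frac{E_k}{t_k},\tag{3}$$

with $E_0=0$.

### B. Lower Order Components

Neuron $m$ is switched on at a time $\ell_m\ge\ell_{m-1}$, and the earlier neurons continue to adapt. For $k>\ell_m$, put

$$D_k=I-\sum_{i<m}w_{i,k-1}w_{i,k-1}^\top,\qquad d_k=D_kx_k .$$

As in [1], the output is computed from $x_k$ and the target is the deflated vector $d_k$:

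$$h_{m,k}=w_{m,k-1}^\top x_k,\quad S_{m,k}=S_{m,k-1}+h_{m,k}^2,\quad w_{m,k}=w_{m,k-1}+\frac{h_{m,k}}{S_{m,k}}(d_k-h_{m,k}w_{m,k-1}).\tag{4}$$

The initial weight is $D_{\ell_m+1}u_m/|D_{\ell_m+1}u_m|$, where $u_m$ is a chosen unit vector. For $m=1$ and $\ell_1=0$, this is (1) with $w_0=u_1$.

### C. Conditions on the Data

Let $p$ be the number of components sought, and let $0<\rho<1$. The first condition is as follows.

**(H1)** $T_n\to\infty$, $\;|x_n|^2/T_n\to0$, $\;\liminf\lambda_p(n)/T_n>0$, and $\limsup\lambda_{m+1}(n)/\lambda_m(n)<\rho$ for each $m\le p$.

The third requirement follows from the first when $p=1$.

Fix $0<\gamma<1-\rho$. A *rate* is a positive nonincreasing function $\varphi$ on $(0,\infty)$ such that $\varphi(t)\to0$ and $t^\gamma\varphi(t)$ is nondecreasing.

**(H2)** For a rate $\varphi$, unit vectors $e_1,\dots,e_p$, and a suitable choice of signs,

$$\sum_{m\le p}|e_m(n)-e_m|+\frac{|x_n|^2}{T_n}=O(\varphi(T_n)).$$

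Under (H1), condition (H2) holds for some rate as soon as the first $p$ batch eigenvectors converge up to sign. Indeed, any nonnegative sequence $\delta_k\to0$ satisfies $\delta_k\le\varphi(T_k)$ for the rate

$$\varphi(t)=t^{-\gamma}+\sup_k\delta_k\min\{1,(T_k/t)^\gamma\}.$$

## III. Convergence Analysis

The first theorem holds at a finite time and for every data set that meets two explicit inequalities.

*Theorem 3.1:* Let $0<\rho<1$ and $0<\gamma<1-\rho$. There are constants $c,C>0$, depending only on $\rho$ and $\gamma$, with the following property. Let $|w_0|=|e|=1$ and $\omega=e^\top w_0>0$, and run (1) with arbitrary disturbances. If

$$H_k\preceq\rho\,t_kI\quad\text{and}\quad\epsilon_k\le c\,\omega^2\qquad(1\le k\le n),\tag{5}$$

then $|w_n|\le2$, $\;c\,\omega t_n\le S_n\le3t_n$, and

$$|w_n-e|\le C\left[\frac1\omega\Big(\frac{t_0}{t_n}\Big)^{\gamma}+\max_{k\le n}\Big(\frac{t_k}{t_n}\Big)^{\gamma}\epsilon_k\right].\tag{6}$$

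*Proof:* See Appendix A.

*Theorem 3.2:* Assume (H1).

1) Assume also (H2), and let $e_m^\top u_m>0$ for $m\le p$. Successively for $m=1,\dots,p$, there are thresholds $\bar\ell_m$ and $\bar S_m$, with $\bar\ell_1=0$, such that if $\ell_m\ge\bar\ell_m$ and $S_{m,\ell_m}\ge\max\{\bar S_m,2T_{\ell_m}\}$, then
$$|w_{m,n}-e_m|+\left|\frac{S_{m,n}}{\lambda_m(n)}-1\right|=O(\varphi(T_n)).\tag{7}$$
The thresholds depend on the data, on $u_m$, and on the initialization of the earlier neurons.

2) Conversely, suppose that for some initial state the first neuron satisfies $S_n/\lambda_1(n)\to1$ and $|w_n-e|=O(\varphi(T_n))$, where $e$ is a unit vector and $\varphi$ is a rate. Then $|e_1(n)-e|=O(\varphi(T_n))$ for a suitable choice of signs.

*Proof:* See Appendix B.

Hence, under (H1), the batch principal eigenvector converges if and only if, from some initial state, the RLS weight converges to a unit vector with $S_n\sim\lambda_1(n)$. For convergence alone, restarts remove the unknown threshold $\bar S_1$.

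*Corollary 3.3:* Assume (H1) with $p=1$, and let $e_1(n)$ converge to $e_1$ up to sign. Let $n_j$ be the first time at which $T_n\ge2^{j^2}$. At time $n_j$, start a copy of (1) with weight $u$ and $S=2T_{n_j}$, and report its weight for $n_{j+1}\le n<n_{j+2}$. For every unit vector $u$ with $e_1^\top u\ne0$, the reported weight converges to $\operatorname{sign}(e_1^\top u)\,e_1$. Only two copies run at any time.

*Proof:* See Appendix B.

*Remarks:*

1) The vector $e$ in Theorem 3.1 may be chosen in hindsight. With $e=\pm e_1(n)$, inequality (6) bounds the distance from $w_n$ to the exact minimizer of the reconstruction error on the first $n$ samples. This is a quantitative form of the assertion in [1, Theorem 3.1, part 4] that the rule reaches the minimum of the error surface.

2) Let the input be stationary and ergodic with a finite second moment. Suppose that the eigenvalues of its second moment matrix satisfy $\lambda_1>\dots>\lambda_p>\lambda_{p+1}$. The ergodic theorem then gives (H1) and (H2) almost surely, with no mixing condition. In particular, if $w_0$ is uniform on the sphere and independent of the data, the probability that $w_n\to\pm e_1$ tends to one as $P_1(0)\to0$. We make no claim for an arbitrary fixed $P_1(0)$.

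3) Forgetting factors are covered. Replacing the update of $S_k$ by $S_k=\beta_kS_{k-1}+h_k^2$ is the same as applying (1) to $x_k/\sqrt{\beta_1\cdots\beta_k}$. Suppose that $\|G_n/n-\Sigma\|=O(\phi(n))$, where $\phi$ decreases to zero, $t\phi(t)$ is nondecreasing, and $\lambda_2(\Sigma)<\rho\lambda_1(\Sigma)$. Choose $\beta_1\cdots\beta_k=k^{-r}$ with $(r+1)(1-\rho)>1$. Summation by parts shows that the rescaled Gram matrix is $\Sigma\sum_{k\le n}k^r+O(n^{r+1}\phi(n))$. Theorem 3.2 applies with $\varphi(t)=\phi(t^{1/(r+1)})$ and gives an RLS error $O(\phi(n))$ for small $P_1(0)$. For repeated epochs over a fixed data set, as used in [1], the error is $O(1/n)$.

## IV. Examples

### A. The Rate Exponent

Let $e$ and $f$ be orthonormal. In each round, present $e$ and then $\sqrt\rho\,f$. Take $w_0=(e+f)/\sqrt2$ and $S_0$ large. Then $b_k=0$, condition (5) holds, and $\epsilon_k=O(1/k)$.

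By Theorem 3.2, applied with a slightly larger $\rho$, we have $S\sim k$ after round $k$. By (2), that round multiplies $f^\top v$ by $1+(\rho+o(1))/k$. Therefore $|w_n-e|\ge n^{-(1-\rho)+o(1)}$, and (6) is false for $\gamma>1-\rho$.

### B. Larger Gains

By (7), the RLS gain is asymptotic to $1/\lambda_1(n)$. No larger constant multiple of this gain works on all inputs satisfying (H1) and (H2).

*Proposition 4.1:* For every $g>1$ there is a bounded sequence in $\mathbb R^3$ with the following properties. It satisfies (H1) for $p=1$ and some $\rho<1$, and $e_1(n)=e$ for all large $n$. For every fixed sequence $\eta_n>0$ such that $\eta_n\lambda_1(n)$ has a finite limit $g'\ge g$, and every $v_0$ outside a proper subspace, the direction of

$$v_n=(I+\eta_nx_nx_n^\top)v_{n-1}$$

does not converge to $\pm e$.

*Proof:* See Appendix C.

The eigenvalue ratio in this example can be taken arbitrarily close to one. The proposition therefore includes the gains $\eta_n\sim a/(\lambda_1(n)-\lambda_2(n))$ with $a>1/2$, which give the optimal order of error for independent data.

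### C. Random Initialization

Over long stationary records, the initial conditions are regarded in [1] as immaterial. Without stationarity they can decide the limit.

*Proposition 4.2:* For every $S_0>0$ there is a bounded sequence in some $\mathbb R^N$ that satisfies (H1) for $p=1$ and some $\rho<1$, has $e_1(n)\to e$, and has the following property. For a unit vector $f\perp e$ and every $w_0$ in a neighborhood of $f$, the rule (1) gives $w_n\to f$.

*Proof:* See Appendix C.

Thus a uniformly random unit initial weight fails with positive probability, and the threshold $\bar S_1$ in Theorem 3.2 must depend on the data.

## V. Conclusion

The convergence of RLS principal component extraction has been established without a statistical model. Under relative eigenvalue gaps, negligible individual samples and the stated initialization, the weights converge whenever the batch eigenvectors do. They inherit the rates in (H2) up to the sharp exponent $1-\rho$.

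The RLS gain has a special place in this result. Its natural scale $1/\lambda_1(n)$ is small enough to control noncommuting inputs for every fixed gap, and no larger constant multiple of it is. We have not determined whether the power $\omega^2$ in (5) is optimal.

## Appendix A: Proof of Theorem 3.1

Put $\tau_k=1-t_{k-1}/t_k$. We begin with two lemmas.

*Lemma A.1:* Let $0<t_0\le t_1\le\cdots$ and $\mu>0$. Then $\sum_{j\le k}\tau_jt_{j-1}^\mu\le t_k^\mu/\mu$. Moreover, if $q_j\ge0$ and $\sum_{j\le k}q_j\le Bt_k^\mu$ for all $k\le n$, then for $0\le\vartheta<\mu$,

$$\sum_{j\le n}q_jt_j^{-\vartheta}\le\frac{\mu}{\mu-\vartheta}\,Bt_n^{\mu-\vartheta}.$$

*Proof:* The $j$th term of the first sum is at most $\int_{t_{j-1}}^{t_j}t^{\mu-1}dt$. For the second sum, write $t_j^{-\vartheta}=t_n^{-\vartheta}+\vartheta\int_{t_j}^{t_n}t^{-\vartheta-1}dt$ and exchange sum and integral. ∎

The next lemma handles noncommutativity. Quadratic forms in an inverse Gram matrix are classical in least squares theory [17], and moving the shift of a resolvent is familiar from [18]. Here the shift is tied to the gain, and a multiple of $|z|^2$ is subtracted.

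*Lemma A.2:* Let $0<\varrho,\theta<1$ and $0<r_{k_1}\le\dots\le r_n$, where $k_1<n$. Suppose that, for $k_1<k\le n$,

$$H_k\preceq\varrho\,r_{k-1}I,\qquad z_k=z_{k-1}+\xi_k\Big(\frac{\xi_k^\top z_{k-1}}{r_{k-1}}+f_k\Big).$$

Define

$$V_k=2r_k\,z_k^\top\big((1-\varrho)r_kI+H_k\big)^{-1}z_k-(1+\theta)|z_k|^2 .$$

Then $(1-\theta)|z_k|^2\le V_k\le2|z_k|^2/(1-\varrho)$, and

$$V_k\le\Big(\frac{r_k}{r_{k-1}}\Big)^{2\varrho/(1-\theta)}\Big(V_{k-1}+\frac2\theta\,r_{k-1}f_k^2\Big).\tag{A.1}$$

*Proof:* The matrix being inverted lies between $(1-\varrho)r_kI$ and $r_kI$. This gives the two-sided bound.

First update $z$ and $H$ with $r=r_{k-1}$ held fixed. Write $M=(1-\varrho)rI+H_{k-1}$ and $g=\xi_k^\top z_{k-1}/r+f_k$. For every vector $\zeta$,

$$2\zeta^\top(z_{k-1}+g\xi_k)-\zeta^\top(M+\xi_k\xi_k^\top)\zeta\le z_{k-1}^\top M^{-1}z_{k-1}+g^2 .$$

The maximum of the left side over $\zeta$ is $z_k^\top(M+\xi_k\xi_k^\top)^{-1}z_k$. Also $|z_k|^2\ge|z_{k-1}|^2+2rg(g-f_k)$. Hence $V$ increases by at most

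$$2r\big[-\theta g^2+(1+\theta)gf_k\big]\le\frac{2rf_k^2}{\theta}.$$

Next increase $r$ from $r_{k-1}$ to $r_k$. On an eigenvector of $H_k$ with eigenvalue $\lambda$, the quadratic form has the coefficient

$$F(r)=\frac2\chi-(1+\theta),\qquad \chi=1-\varrho+\frac\lambda r\le1 .$$

Since $\lambda/r\le\varrho\chi$, we have $rF'(r)=2\lambda/(r\chi^2)\le2\varrho/\chi$. Also $F(r)\ge(1-\theta)/\chi$. Thus $rF'/F\le2\varrho/(1-\theta)$, and integration gives (A.1). ∎

We now prove the theorem. Fix $\gamma<\gamma_1<\gamma_2<1-\rho$, and put

$$L=\frac1{1-\rho-\gamma_2},\qquad\sigma=\frac{\omega}{8L},\qquad\epsilon=c\,\omega^2 .$$

A number $\eta\in(0,1/6]$, depending only on $\rho$ and $\gamma$, is chosen in part 4. The constant $c$ is chosen last, and is small in terms of $\rho$, $\gamma$ and $\eta$. In particular $\tau_k\le\epsilon\le1/2$.

Let $a_k=e^\top w_k$ and $s_k=S_k/t_k$. Define $Q_0=\omega$ and

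$$Q_k=(1-\tau_k)Q_{k-1}+\tau_ka_{k-1},\quad\text{so that}\quad t_kQ_k=t_0\omega+\sum_{j\le k}\alpha_j^2a_{j-1}.\tag{A.2}$$

Parts 1 and 2 prove by induction that, for all $j\le n$,

$$|w_j|\le2,\qquad\sigma\le s_j\le3,\qquad Q_j\ge\frac{\omega}{2L}.\tag{A.3}$$

This is clear for $j=0$. Assume it for all $j<k$.

**1) Three estimates at time $k$.** For $j\le k$ we have $S_j\ge S_{j-1}\ge\sigma t_j/2$. We also have $\nu_j^2\le E_j^2/t_j\le E_j$, and hence $h_j^2\le10E_j$. From (1), (2) and $|v_0|=S_0$,

$$|v_k|^2-S_k^2=\sum_{j\le k}\big[h_j^2(|x_j|^2-h_j^2)-2S_{j-1}h_j\nu_j\big].$$

The first terms contribute at most $10E_kS_k$ in absolute value. By the Cauchy–Schwarz inequality, the second terms contribute at most $2E_k(\sum_j S_{j-1}^2h_j^2/t_j)^{1/2}\le4E_kS_k$. Therefore

$$\big||w_k|^2-1\big|\le\frac{14E_k}{S_k}\le\frac{28\epsilon}{\sigma}.\tag{A.4}$$

In particular, $1/2\le|w_k|\le2$.

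Let $u=w_k/|w_k|$ and $\kappa=e^\top u$. We apply the Cauchy–Schwarz inequality to $|v_k|=u^\top v_0+\sum_j h_ju^\top x_j$, much as in [16, Lemma 2.1]. This gives

$$\frac{|v_k|^2}{S_k}\le S_0+u^\top G_ku\le t_k\kappa^2+(t_0+\rho t_k)(1-\kappa^2)+|b_k| .$$

The left side is at least $S_k-14E_k$. Hence

$$s_k\le1-\Big(1-\rho-\frac{t_0}{t_k}\Big)(1-\kappa^2)+15\epsilon\le3 .\tag{A.5}$$

Next, (2) gives

$$e^\top(v_j-v_{j-1})=\alpha_j^2a_{j-1}+(b_j-b_{j-1})^\top w_{j-1}+\alpha_j\nu_j .$$

Summation by parts yields

$$t_k(s_ka_k-Q_k)=b_k^\top w_k-\sum_{j\le k}b_j^\top(w_j-w_{j-1})+\sum_{j\le k}\alpha_j\nu_j .$$

Since $b_j^\top x_j=b_{j-1}^\top x_j+\alpha_j|\xi_j|^2$, the update (1) implies

$$|b_j^\top(w_j-w_{j-1})|\le\frac{2|h_j|}{\sigma}\Big(\frac{|x_j^\top b_{j-1}|}{t_j}+\epsilon|\alpha_j|+2\epsilon|h_j|\Big).$$

Now $\sum_j h_j^2\le3t_k$ and $\sum_j\alpha_j^2\le t_k$. Lemma A.1, with $\mu=2$ and $\vartheta=1$, gives

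$$\sum_{j\le k}\Big[\frac{(x_j^\top b_{j-1})^2}{t_j^2}+\nu_j^2\Big]\le2\epsilon^2t_k .$$

The Cauchy–Schwarz inequality now shows that $|s_ka_k-Q_k|\le C\epsilon/\sigma$.

Note that $|a_k^2-\kappa^2|\le\big||w_k|^2-1\big|$. Thus, with $\delta=C_1c\,\omega$ and $C_1$ depending only on $\rho$ and $\gamma$, we have proved

$$\big||w_k|^2-1\big|\le\delta,\qquad|s_ka_k-Q_k|\le\delta,\tag{A.6}$$

$$s_k\le1-\gamma_2(1-a_k^2)+\delta\qquad\text{if }t_k\ge Lt_0 .\tag{A.7}$$

The same statements hold at all earlier times.

**2) Completion of the induction.** Take $c$ so small that $\delta\le\omega/(4L)$. At any time $j\le k$ with $Q_j\ge\omega/(2L)$, (A.6) gives $a_j>0$ and $s_j\ge(Q_j-\delta)/2\ge\sigma$.

If also $t_j\ge Lt_0$, then (A.6) and (A.7) give

$$\psi(a_j)\ge Q_j-3\delta,\qquad\text{where }\psi(a)=a-\gamma_2a(1-a^2).$$

The function $\psi$ is strictly increasing, and $\psi(a)\le a-\gamma_2a(1-a)$ on $[0,1]$. We claim that, at such a time,

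$$Q_j\ge1-\eta\ \Longrightarrow\ a_j\ge1-\eta,\tag{A.8}$$

$$Q_j<1-\eta\ \Longrightarrow\ a_j\ge Q_j+\gamma_1Q_j(1-Q_j)^2 .\tag{A.9}$$

The first claim holds once $3\delta\le\gamma_2\eta(1-\eta)$. For the second, put $Q=Q_j$ and $a^*=Q(1+\gamma_1)/(1+\gamma_1Q)\in[Q,1]$. Then $a^*-Q=\gamma_1Q(1-a^*)$ and $1-a^*\ge(1-Q)^2\ge\eta^2$. For small $c$ it follows that

$$\psi(a^*)\le Q-(\gamma_2-\gamma_1)Q(1-a^*)\le Q-\frac{(\gamma_2-\gamma_1)\eta^2\omega}{2L}\le Q-3\delta .$$

Hence $a_j\ge a^*$, which proves (A.9).

If $t_{k-1}<Lt_0$, then (A.2) gives $Q_k\ge\omega t_0/t_k\ge\omega/(2L)$. Otherwise, (A.8) and (A.9) at time $k-1$ give $Q_k\ge\min\{Q_{k-1},1-\eta\}\ge\omega/(2L)$. In both cases $s_k\ge\sigma$ follows. This completes the proof of (A.3), and with it the bounds on $|w_n|$ and $S_n$.

**3) The time needed to approach $e$.** Let $k_1$ be the first index with $t_{k_1}\ge Lt_0$ and $Q_{k_1}\ge1-\eta$. Put $k_1=n$ if there is no such index up to $n$. For $j<k_1$ with $t_j\ge Lt_0$, (A.9) gives

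$$\frac{Q_{j+1}}{Q_j}\ge1+\gamma_1(1-Q_j)^2\tau_{j+1}.$$

Choose $Q_*\in(0,1)$ with $\gamma_1(1-Q_*)^2>\gamma$. For small $c$, the right side is at least $(t_{j+1}/t_j)^\gamma$ while $Q_j\le Q_*$. Afterwards it is at least $(t_{j+1}/t_j)^{\gamma_1\eta^2/2}$.

Since $\omega/(2L)\le Q_j\le2$, the first stage multiplies $t^\gamma$ by at most $4L/\omega$. The second stage multiplies $t$ by at most a constant. Consequently

$$(t_{k_1}/t_0)^\gamma\le C/\omega .\tag{A.10}$$

If $k_1=n$, then (6) follows from $|w_n-e|\le3$. Assume therefore that $k_1<n$.

By (A.2) and (A.8), both $Q_k$ and $a_k$ are at least $1-\eta$ for all $k\ge k_1$. Taking $\delta\le\eta$ in (A.6), we obtain

$$s_k\ge1-3\eta\ge\tfrac12,\qquad|w_k-a_ke|^2\le3\eta\qquad(k\ge k_1).\tag{A.11}$$

**4) The rate.** Put $z_k=S_k(w_k-a_ke)-b_k$. For $k\ge k_1$, (A.4) and (A.11) give

$$|1-a_k|\le|1-a_k^2|\le\frac{14E_k}{S_k}+|w_k-a_ke|^2\le C\epsilon_k+\sqrt{3\eta}\,\frac{|z_k|}{S_k}.\tag{A.12}$$

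By (2), $z_k=z_{k-1}+\xi_k(h_k-\alpha_k)$. This is the recursion of Lemma A.2 with $r_k=S_k$ and

$$f_k=\alpha_k(a_{k-1}-1)+\frac{x_k^\top b_{k-1}}{S_{k-1}}+\nu_k .$$

Take $\varrho=1-\gamma_2$, and choose $\theta$ so that $\varrho/(1-\theta)=1-\gamma_1$. Since $\varrho>\rho$, for small $\eta$ and $c$ we have

$$\|H_k\|\le\frac{\rho S_{k-1}}{(1-\epsilon)(1-3\eta)}\le\varrho S_{k-1}.$$

The lemma therefore applies. Put

$$U_k=\frac{V_k}{S_k^{2-2\gamma_1}},\qquad q_k=\tau_kE_{k-1}^2+\frac{(x_k^\top b_{k-1})^2}{t_k}+t_k\nu_k^2 .$$

By (A.12),

$$f_k^2\le C\Big(\frac{\eta\,\alpha_k^2|z_{k-1}|^2}{S_{k-1}^2}+\frac{q_k}{t_k}\Big).$$

Also $t_k/4\le S_{k-1}\le3t_k$. Hence (A.1) gives

$$U_k\le(1+C_2\eta\tau_k)U_{k-1}+Ct_k^{2\gamma_1-2}q_k,$$

where $C_2$ does not depend on $\eta$ or $c$. Choose $\eta$ so that also $C_2\eta\le\gamma_1-\gamma$. Then $1+C_2\eta\tau_k\le(t_k/t_{k-1})^{\gamma_1-\gamma}$. Iterating, and using $|z_{k_1}|\le Ct_{k_1}$, we find

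$$\frac{|z_n|^2}{t_n^2}\le C\Big(\frac{t_{k_1}}{t_n}\Big)^{\gamma_1+\gamma}+Ct_n^{-\gamma_1-\gamma}\sum_{k\le n}q_kt_k^{-(2-\gamma_1-\gamma)}.\tag{A.13}$$

Let $B=\max_{k\le n}t_k^{2\gamma}\epsilon_k^2$, so that $E_k^2\le Bt_k^{2-2\gamma}$. The first part of Lemma A.1 gives $\sum_{j\le k}q_j\le CBt_k^{2-2\gamma}$. The second part then bounds the last term of (A.13) by $CBt_n^{-2\gamma}$. By (A.10), the first term is at most $C\omega^{-2}(t_0/t_n)^{2\gamma}$.

Finally, (A.12) gives $|w_n-e|\le C(\epsilon_n+|z_n|/t_n)$. This proves (6). ∎

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.3

Write $\varphi_k=\varphi(T_k)$. The sequence $T_k\varphi_k$ is nondecreasing. By (H1), $T_k\le KT_{k-1}$ for a constant $K$, and hence $\varphi_{k-1}\le K\varphi_k$. Since $\varphi_j\le\varphi_k(T_k/T_j)^\gamma$ for $j\le k$, Lemma A.1 gives

$$\sum_{j\le k}|x_j|^2\varphi_j\le KT_k\varphi_k,\qquad\sum_{j\le k}|x_j|^2T_j\varphi_j^2\le KT_k^2\varphi_k^2 .\tag{B.1}$$

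**1) The direct statement.** Assume (7) for the neurons before $m$, and drop the index $m$ from the state. Put

$$\ell=\ell_m,\qquad S=S_{m,\ell}\ge2T_\ell,\qquad Z_k=S+T_k,\qquad\Pi=I-\sum_{i<m}e_ie_i^\top .$$

Until (B.5), the constants $K$ and the implied constants do not depend on $\ell$, $S$ or $k$. The induction hypothesis gives $\|D_k-\Pi\|\le K\varphi_k$.

Rule (4) is rule (1) for the input $(d_k)_{k>\ell}$, with the disturbance

$$\nu_k=w_{k-1}^\top(I-D_k)x_k .$$

We check (5) with $e=e_m$. For large $\ell$, the initial weight satisfies $\omega\ge e_m^\top u_m/2$ and $|(I-\Pi)w_\ell|\le K\varphi_\ell$. When $m=1$, this holds for every $\ell$.

By (B.1),

$$\sum_{\ell<j\le k}d_jd_j^\top=\Pi(G_k-G_\ell)\Pi+O(T_k\varphi_k).$$

The spectral decomposition of $G_k$ and (H2) therefore give

$$t_k=S+\lambda_m(k)-\lambda_m(\ell)+O(T_k\varphi_k),\quad|b_k|\le KT_k\varphi_k,\quad\|H_k\|\le\lambda_{m+1}(k)+KT_k\varphi_k .\tag{B.2}$$

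Here $\lambda_m(\ell)\le S/2$ and $T_k\varphi_k\le Z_k\varphi(Z_k)\le Z_k\varphi(S)$. By (H1), there is $\rho'<\rho$ such that

$$\lambda_m(k)\ge T_k/K-K,\qquad\lambda_{m+1}(k)\le\rho'\lambda_m(k)+K .$$

It follows that, for all sufficiently large $S$, uniformly in $k\ge\ell$,

$$Z_k/K\le t_k\le KZ_k,\qquad H_k\preceq\rho\,t_kI .\tag{B.3}$$

By (H2), (B.1) and (B.2), the terms of $E_k$ that do not involve $\nu$ are at most $KT_k\varphi_k$.

If $m=1$, then $\nu=0$, and we put $\chi=0$. If $m>1$, put $\chi=S\varphi_\ell$ and argue by induction on time. Suppose that (5) holds before time $k$. Theorem 3.1 gives $|w_j|\le2$ and $S_j\ge Z_j/K$ for $\ell\le j<k$. For these $j$, the identity $v_j=v_\ell+\sum_{\ell<i\le j}h_id_i$, the bound $|(I-\Pi)d_i|\le K\varphi_i|x_i|$, and (B.1) yield

$$|(I-\Pi)v_j|\le K(\chi+T_j\varphi_j).$$

Hence $|\nu_j|\le K|x_j|(\chi/Z_j+\varphi_j)$ for $\ell<j\le k$. Using $S\varphi_j\le\chi$ and (B.1), we obtain

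$$\sum_{\ell<j\le k}t_j\nu_j^2\le K\Big[\chi^2\log\frac{Z_k}{S}+\chi T_k\varphi_k+T_k^2\varphi_k^2\Big].$$

In both cases, therefore,

$$\epsilon_k\le K\Big[\varphi(Z_k)+\frac\chi S\Big(\frac S{Z_k}\Big)^\gamma\Big]\le K\Big[\varphi(S)+\frac\chi S\Big].\tag{B.4}$$

The right side is below $c\omega^2$ when $S$ is large and, if $m>1$, $\ell$ is large. Thus (5) holds at time $k$, and so at all times.

The first bound in (B.4), multiplied by $Z_k^\gamma$, is nondecreasing in $k$. Theorem 3.1 now gives

$$|w_n-e_m|\le K\big[(S/Z_n)^\gamma+\varphi(Z_n)\big].\tag{B.5}$$

For fixed $S$ and $\ell$ this is $O(\varphi_n)$, because $T_n^{-\gamma}=O(\varphi_n)$. One more use of (B.1) gives

$$S_n=S+\sum_{\ell<j\le n}(w_{j-1}^\top x_j)^2=e_m^\top G_ne_m+O(T_n\varphi_n)=\lambda_m(n)+O(T_n\varphi_n).$$

Together with (H1), this proves (7).

**2) The converse.** By (2) and (B.1), $v_n=G_ne+O(T_n\varphi_n)$. Also $v_n=S_nw_n=S_ne+O(T_n\varphi_n)$. Hence

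$$|(G_n-S_nI)e|=O(T_n\varphi_n).$$

Since $S_n\sim\lambda_1(n)$, condition (H1) gives $S_n-\lambda_2(n)\ge T_n/K$ for large $n$. The component of $e$ orthogonal to $e_1(n)$ is therefore $O(\varphi_n)$. ∎

**3) The corollary.** Condition (H2) holds for some rate, as shown in Section II-C. Changing the sign of $e_1$ if necessary, assume $e_1^\top u>0$.

Since $T_n/T_{n-1}\to1$, we have $T_{n_j}\sim2^{j^2}$. For large $j$, copy $j$ therefore satisfies (B.5), with a constant independent of $j$. While this copy is reported, $S/Z_n\le2T_{n_j}/T_{n_{j+1}}$, which tends to zero. So does $\varphi(Z_n)$. ∎

## Appendix C: Proofs of Propositions 4.1 and 4.2

The first construction uses a rotating frame, as in the classical instability example of Markus and Yamabe [19]. A different separation between a matrix sum and an ordered product appears in [15]. The second construction mixes growth rates by weak couplings, an idea from the theory of Lyapunov exponents [20].

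**1) Proof of Proposition 4.1.** Choose a small $\Omega>0$ and a number $\mu$ with

$$1+\frac{\Omega^2}{g^2}<\mu<\frac{2}{1+(1+4\Omega^2)^{-1/2}} .$$

This is possible because the right side is $1+\Omega^2+O(\Omega^4)$.

In the plane $e^\perp$, let $\phi_k=(\cos(\Omega\log k),\,\sin(\Omega\log k))$. In round $k$, present $e$ and then $\sqrt\mu\,\phi_k$. After $k$ rounds, the energy along $e$ is $k$. The largest eigenvalue in the plane is

$$\frac\mu2\Big(k+\Big|\sum_{j\le k}j^{2i\Omega}\Big|\Big)=(\rho_0+o(1))k,\qquad\rho_0=\frac\mu2\big(1+(1+4\Omega^2)^{-1/2}\big)<1 .$$

Thus (H1) holds, and $e_1(n)=e$ for large $n$. Note that $\rho_0\to1$ as $\Omega\to0$.

Round $k$ multiplies $e^\top v$ by $1+(g'+o(1))/k$. Let $y_k$ be the planar part of $v$ after round $k$, rotated through the angle $-\Omega\log(k+1)$. Then

$$y_k=\Big(I+\frac{M+o(1)}{k}\Big)y_{k-1},\qquad M=\begin{pmatrix}g'\mu&\Omega\\-\Omega&0\end{pmatrix}.$$

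The characteristic polynomial $\zeta^2-g'\mu\zeta+\Omega^2$ is negative at $\zeta=g'$. Its roots therefore satisfy $0<\zeta_-<g'<\zeta_+$.

In an eigenbasis of $M$, the cone $|y^-|\le|y^+|$ is invariant for large $k$, and its nonzero vectors grow as $k^{\zeta_++o(1)}$. All the updates are invertible, so some initial vector grows at this rate. The initial vectors for which $|y_k|=O(k^{(g'+\zeta_+)/2})$ consequently form a proper subspace. Outside this subspace the ratio of $|y_k|$ to $|e^\top v|$ is unbounded, and the direction cannot converge to $\pm e$. ∎

**2) Proof of Proposition 4.2.** Take $g'=g=2$, with $\Omega$, $\mu$ and $\phi_k$ as above. Work in the orthogonal sum

$$\mathbb Rf\oplus\mathbb Re\oplus W_1\oplus\dots\oplus W_d,$$

where each $W_i$ is a plane. Round $k$ presents the three samples

$$f/\sqrt g,\qquad e\pm\varepsilon\phi_k,\qquad\sqrt\mu\,\phi_k,$$

with $\phi_k$ placed in the currently active plane. During one *cycle*, the planes $W_1,\dots,W_d$ are active in turn, each for an interval of length $2L$ in $\log k$. The plus sign is used in the first half of each interval, and the minus sign in the second half. For now $\varepsilon>0$ is fixed.

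*Linearization.* Let $X_k=(v/k,S/k)$ be the scaled state after round $k$, with every plane in the rotating frame. The point $X^*=(f/g,1/g)$ is preserved exactly. Near $X^*$,

$$X_k=X_{k-1}+k^{-1}F(X_{k-1})+O(k^{-2}|X_{k-1}-X^*|).\tag{C.1}$$

The smooth field $F$ vanishes at $X^*$ and depends only on the active plane and the sign. Apart from the rotation of the frame, it is

$$F(v,s)=\big(Av/s-v,\ v^\top Av/s^2-s\big),$$

where $A$ is the sum of the outer products of the three samples.

The Jacobian of $F$ at $X^*$ is block diagonal. The block for $(f^\top v,s)$ is $\begin{pmatrix}0&-1\\2&-3\end{pmatrix}$, with eigenvalues $-1$ and $-2$. On an idle plane, the block is a rotation generator minus $I$. On the sum of $\mathbb Re$ and the active plane, it is $B_\pm-I$, where

$$B_\pm=\begin{pmatrix}g&\pm g\varepsilon&0\\ \pm g\varepsilon&g\mu+g\varepsilon^2&\Omega\\0&-\Omega&0\end{pmatrix}.$$

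*Choice of $L$.* Let $\Phi=\exp(LB_-)\exp(LB_+)$. We choose $L$ so that $\Phi_{11}=0$. With $J=\operatorname{diag}(-1,1,1)$ we have $B_-=JB_+J$, and hence

$$\Phi_{11}=-\big(\exp(LB_+)\,J\exp(LB_+)\big)_{11}.$$

For small $\varepsilon$, the eigenvalues of $B_+$ are real, simple, and close to $\zeta_-$, $g$ and $\zeta_+$. The largest one, $\zeta$, has the right eigenvector

$$r=\Big(\frac{g\varepsilon}{\zeta-g},\ 1,\ -\frac\Omega\zeta\Big)$$

and the left eigenvector $(r_1,1,-r_3)$. Therefore

$$\lim_{L\to\infty}\exp(-2\zeta L)\,\Phi_{11}=-\frac{r_1^2(1-r_3^2-r_1^2)}{(1-r_3^2+r_1^2)^2}.$$

This limit is negative for small $\varepsilon>0$, because $0\ne r_1\to0$ and $r_3^2\to\zeta_-/\zeta_+<1$. At $L=1$, on the other hand, $\Phi_{11}\to\exp(2g)>0$ as $\varepsilon\to0$. Hence $\Phi_{11}=0$ for some $L=L(\varepsilon)>1$.

*Stability.* Let $\beta=\sup_{0\le\varepsilon\le1}\|B_\pm\|$, so that $\|\Phi\|\le\exp(2\beta L)$. Follow the linearized flow through one cycle, leaving aside the common term $-I$.

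Since $\Phi_{11}=0$, a vector along $e$ moves entirely into $W_1$, where it is afterwards only rotated. A vector in $W_i$ splits during the $i$th interval into a part that stays in $W_i$ and a part along $e$. If $i<d$, the latter part moves entirely into $W_{i+1}$ during the next interval. No part is amplified in more than two intervals.

The cycle map on $f^\perp$ is thus the sum of a block diagonal matrix and a block cyclic shift, each of norm at most $\exp(4\beta L)$. The term $-I$ contributes the factor $\exp(-2dL)$. Fix $d>2\beta+1$, independently of $\varepsilon$. Then the full linearized cycle map $\mathcal M$ has spectral radius less than one.

By (C.1) and Gronwall's inequality, a cycle beginning at round $k$ sends a small deviation $Y=X-X^*$ to $(\mathcal M+o(1))Y+O(|Y|^2)$ as $k\to\infty$. Within the cycle, the deviation remains $O(|Y|)$. In a norm for which $\mathcal M$ is a contraction, the cycle map is therefore a contraction toward $X^*$ for small $Y$ and large $k$.

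Hence there are a neighborhood $\mathcal U_\varepsilon$ of $X^*$ and a round $k_\varepsilon$ with the following property. All trajectories that lie in $\mathcal U_\varepsilon$ at the start of a cycle after round $k_\varepsilon$ stay within distance $\varepsilon$ of $X^*$, and converge to $X^*$ uniformly.

*Removal of the coupling.* Choose small numbers $\varepsilon_i\downarrow0$. Begin the data after a round $k_0>k_{\varepsilon_1}$, with $S=k_0/g$. Use $\varepsilon_i$ for so many cycles that the round number exceeds $k_{\varepsilon_{i+1}}$ and all trajectories from $\mathcal U_{\varepsilon_1}$ lie in $\mathcal U_{\varepsilon_{i+1}}$. Then pass to $\varepsilon_{i+1}$. Every such trajectory converges to $X^*$. Thus $w_n\to f$ for all $w_0$ near $f$.

Since $\varepsilon_i\to0$, the Gram matrix after round $k$ is block diagonal up to an error $o(k)$. Its value is $k+o(k)$ along $e$ and $k/g+o(k)$ along $f$. Its norm on each $W_i$ is at most $(\rho_0+o(1))k$, because that block is, up to $o(k)$, a partial sum of the positive semidefinite terms used in Proposition 4.1. Hence (H1) holds and $e_1(n)\to e$.

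Finally, multiplying the data by a constant and $S$ by its square leaves the weights unchanged. This adjusts the initial value $k_0/g$ to the prescribed $S_0$. ∎
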